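\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}
\title{Improving on objective Bayesian prediction for the generalized exponential distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
Li, Ye and Wang established posterior propriety for a family of vague priors on the generalized exponential parameters and recommended the independence Jeffreys prior. For every sample size $n\ge2$, we construct an explicit predictive density that has a higher leave-one-out log score than the Bayes rule of this prior on every data set of $n+1$ observations, no $n$ of which are equal. That Bayes rule is therefore inadmissible under Kullback--Leibler loss. We also prove that no competitor beats it by a fixed margin, and that no other prior in their family has this property. For the prior $1/(\alpha^a\lambda)$ with fixed $a>1$, the best margin is asymptotic to $(a-1)^2/(2n^2)$. Finally, for scale-invariant priors satisfying a regular variation condition, we give an integral test that is necessary and sufficient for admissibility in finite samples. Whenever the test fails, the Bayes rule can be beaten on every such data set.
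\end{abstract}

\section{Introduction}

The generalized exponential (GE) distribution of Gupta and Kundu (1999), with shape $\alpha>0$ and rate $\lambda>0$, has distribution function $(1-e^{-\lambda x})^\alpha$ and density
\begin{equation}
 f(x;\alpha,\lambda)=\alpha\lambda\left(1-e^{-\lambda x}\right)^{\alpha-1}e^{-\lambda x},\qquad x>0 .
\end{equation}
Raqab and Madi (2005) and Kundu and Gupta (2008) developed Bayesian procedures for it, and Moala et al.\ (2012) compared several noninformative priors numerically. Li, Ye and Wang (2023) studied the family
\begin{equation}\label{eq:family}
 \pi_{a,b}(\alpha,\lambda)=\frac1{\alpha^a\lambda^b},\qquad a\ge1,\quad b\le1 .
\end{equation}
They proved posterior propriety and, on the basis of simulations, recommended the independence Jeffreys prior $\pi_{1,1}$. Propriety does not tell us whether the resulting inferences can be improved, or by how much. We study these questions for predictive densities, where the answers do not depend on the parametrization.

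Finite-sample results on predictive domination and admissibility are known for normal models (Komaki, 2001; George et al., 2006; Brown et al., 2008; Kato, 2009), Poisson models (Komaki, 2004), and gamma models with known shape (Komaki, 2026; Li and Komaki, 2026). Liang and Barron (2004) proved minimaxity results for location and scale families. For general regular models there are large-sample comparisons (Hartigan, 1998; Aslan, 2006; Komaki, 2006). The GE model is neither an exponential family nor a location-scale family, and we know of no finite-sample admissibility result for it when both parameters are unknown.

This paper gives three results. First, an explicit correction improves the predictions of $\pi_{1,1}$ on each nondegenerate data set, whether or not the GE model is true. Second, a lower bound on the risk of all predictive rules shows that this improvement cannot be uniform, and determines the best uniform improvement on $\pi_{a,1}$ up to a factor $1+O(1/n)$. Third, within a regularly varying class of priors $\pi_0(\alpha)/\lambda$, we identify exactly those that cannot be improved.

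The methods draw on several older ideas. Improvement by integration by parts goes back to Stein (1981). The connection between admissibility and recurrence is due to Brown (1971) and Eaton (1992), and our vector fields play the role of the flows in the transience criterion of Lyons (1983). The admissibility proof follows Blyth (1951). Stone (1976) and Eaton and Freedman (2004) showed that some improper priors admit bets with positive expected gain at every parameter value. The gain obtained here is in log score, and it is positive before any expectation is taken.

Section \ref{sec:main} states the theorems and Section \ref{sec:method} explains the construction. Section \ref{sec:app} applies the results to familiar priors, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Bayesian prediction}\label{sec:main}

Fix $n\ge2$, and write $N=n+1$ and $\theta=(\alpha,\lambda)$. A \emph{rule} $q$ assigns to each nonconstant sample $\bm X=(X_1,\dots,X_n)$ a probability density $q(\cdot\mid\bm X)$ for a further observation $X_N$. Its Kullback--Leibler risk is
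\[
 R(\theta,q)=\E_\theta\ln\frac{f(X_N;\theta)}{q(X_N\mid\bm X)} .
\]
It is \emph{admissible} if no rule has risk at most as large everywhere and smaller somewhere. The Bayes rule of a prior $\pi$ is $p_\pi(x\mid\bm X)=\E[f(x;\theta)\mid\bm X]$, and $p_{a,b}$ denotes the Bayes rule of \eqref{eq:family}. For that family we always assume
\begin{equation}\label{eq:proper}
 n>a-1\ \text{ if } b<1,\qquad n>a\ \text{ if } b=1 ,
\end{equation}
which are the conditions used in the propriety proof of Li, Ye and Wang (2023).

Let $\mathcal D$ be the set of $\bm x\in(0,\infty)^N$ in which no $n$ coordinates are equal, and let $\bm x_{-i}$ be $\bm x$ with its $i$th coordinate deleted. The difference between the leave-one-out log scores (Geisser and Eddy, 1979) of two rules is
\[
 \CV(q,p;\bm x)=\frac1N\sum_{i=1}^N\ln\frac{q(x_i\mid\bm x_{-i})}{p(x_i\mid\bm x_{-i})},\qquad \bm x\in\mathcal D .
\]
We say that $q$ \emph{surely beats} $p$ if this is positive for every $\bm x\in\mathcal D$. The Bayes rules in the theorems below have finite risk (Lemma \ref{lem:finite}), so exchangeability gives
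\begin{equation}\label{eq:exch}
 R(\theta,p_\pi)-R(\theta,q)=\E_\theta\,\CV(q,p_\pi;X_1,\dots,X_N).
\end{equation}
A rule that surely beats $p_\pi$ thus has strictly smaller risk at every $\theta$.

To state the first result, put
\begin{align}
 \beta(\alpha)&=-\alpha\left(e^{1/\alpha}-1\right)\ln\left(1-e^{-1/\alpha}\right),\label{eq:beta}\\
 s(x;\theta)&=\beta(\alpha)\left\{1+\alpha\ln\left(1-e^{-\lambda x}\right)\right\}+1-\lambda x+\frac{(\alpha-1)\lambda x}{e^{\lambda x}-1}.\label{eq:s}
\end{align}

\begin{theorem}\label{thm:example}
Let $n\ge2$, and take posterior expectations under $\pi_{1,1}$. Then
\begin{equation}\label{eq:qstar}
 q^*(x\mid\bm X)=\E\left[f(x;\theta)\left\{1-\frac{\alpha\,s(x;\theta)}{4(n+3)^2(1+\alpha)}\right\}\,\Big|\,\bm X\right]
\end{equation}
is a probability density, and for every $\bm x\in\mathcal D$,
\[
 \CV(q^*,p_{1,1};\bm x)\ \ge\ \frac{\E\left[\alpha^2/(1+\alpha)^2\mid\bm x\right]}{16(n+1)(n+3)^2}\ >\ 0 .
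\]
In particular, $p_{1,1}$ is inadmissible.
\end{theorem}

The next result limits such improvements. Define the best uniform margins
\[
 \Delta^{\CV}_n(a,b)=\sup_q\inf_{\bm x\in\mathcal D}\CV(q,p_{a,b};\bm x),\qquad
 \Delta^{\KL}_n(a,b)=\sup_q\inf_\theta\{R(\theta,p_{a,b})-R(\theta,q)\},
\]
where $q$ ranges over all rules. By \eqref{eq:exch}, $0\le\Delta_n^{\CV}\le\Delta_n^{\KL}$. Let $\varphi(u)=-u-\ln(1-u)$.

\begin{theorem}\label{thm:margin}
Let $n\ge2$, $a\ge1$ and $b\le1$ satisfy \eqref{eq:proper}.
\begin{itemize}
\item[(i)] If $b=1$, then
\[
 \varphi\left(\frac{a-1}{n+1}\right)\le\Delta_n^{\CV}(a,1)\le\Delta_n^{\KL}(a,1)\le\varphi\left(\frac{a-1}{n-1}\right).
\]
\item[(ii)] If $b<1$, then $\Delta_n^{\CV}(a,b)\ge\varphi\{(a-1)/(n+1)\}$, and
\[
 \Delta_n^{\CV}(1,b)\ge\frac{(1-b)^2}{4(n+1)(n+3-b)^2}.
\]
\end{itemize}
Hence each margin is zero if and only if $(a,b)=(1,1)$.
\end{theorem}

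For fixed $a>1$, both margins in (i) equal $(a-1)^2/(2n^2)+O(n^{-3})$. To leading order, requiring a gain on every data set costs nothing compared with requiring it in expectation.

No prior in \eqref{eq:family} gives an admissible rule, so we turn to the scale-invariant priors $\pi(\alpha,\lambda)=\pi_0(\alpha)/\lambda$. Call a function \emph{regular} at an endpoint if, near that endpoint, it lies between two positive multiples of a regularly varying function. We assume the following.

\begin{itemize}
\item[(R)] The function $\pi_0$ is positive, continuous and regular at $0$, and $\int_0^1\alpha^{n-1}\pi_0(\alpha)\,d\alpha<\infty$. As $w\to\infty$, the function $e^w\pi_0(e^w)$ is regular or is $O(1/w)$.
\end{itemize}

\begin{theorem}\label{thm:test}
Let $n\ge2$, and let $\pi(\alpha,\lambda)=\pi_0(\alpha)/\lambda$ satisfy (R). The posterior is proper for every nonconstant sample of size $n$, and the following are equivalent.
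\begin{itemize}
\item[(i)] The rule $p_\pi$ is admissible.
\item[(ii)] No rule surely beats $p_\pi$.
\item[(iii)] Both of the following integrals diverge:
\[
 I_0=\int_0^1\frac{d\alpha}{\alpha\,\pi_0(\alpha)},\qquad
 I_\infty=\int_2^\infty\frac{d\alpha}{(\alpha\ln\alpha)^2\,\pi_0(\alpha)} .
\]
\end{itemize}
\end{theorem}

\section{The score-correction method}\label{sec:method}

For large $\alpha$, the GE distribution is close to a Gumbel distribution with location $(\ln\alpha)/\lambda$ and scale $1/\lambda$. In those coordinates $\pi_{1,1}$ is the left Haar measure, whereas the best equivariant rule uses the right Haar measure. This suggests widening each posterior draw while keeping one quantile fixed.

Put $w=\ln\alpha$ and $z=\ln\lambda$. The vector field $\beta\,\partial_w+\partial_z$ preserves the quantile of order $1/e$, and \eqref{eq:s} is the score in this direction:
\[
 s(x;\theta)=(\beta\,\partial_w+\partial_z)\ln f(x;\theta).
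\]
The key property, proved in Lemma \ref{lem:score}, is that $s\le1$ for all $x$ and $\theta$. Since a score has mean zero, $f(1-\epsilon s)$ is a density whenever $0\le\epsilon\le1$. The same one-sided bound reduces the comparison of two rules to a differential inequality that does not involve the data.

\begin{proposition}\label{prop:method}
Let $\pi$ be a prior covered by Theorem \ref{thm:margin} or \ref{thm:test}, with density $\varpi$ in the coordinates $(w,z)$. Let $0\le\epsilon(\theta)\le1/2$. Suppose that $J=\varpi\epsilon$ is continuously differentiable, that $J$, $|\partial_w(\beta J)|$ and $|\partial_zJ|$ are bounded by a polynomial in $(\beta,\lambda)$, and that
\[
 \delta(\theta)=\frac{\partial_w(\beta J)+\partial_zJ}{\varpi}\ge0 .
\]
Then $q(x\mid\bm X)=\E[f(x;\theta)\{1-\epsilon(\theta)s(x;\theta)\}\mid\bm X]$ is a rule, and
\[
 N\,\CV(q,p_\pi;\bm x)\ge\E\left[\delta-(\delta+N\epsilon)^2\mid\bm x\right]\qquad\text{for all }\bm x\in\mathcal D .
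\]
\end{proposition}

Both explicit improvements are expectations under the original posterior, so they can be approximated from its draws. For \eqref{eq:qstar}, one averages the expression in square brackets. The lower bound in Theorem \ref{thm:margin}(i) is achieved by multiplying each draw of $\alpha$ by $(n+1)/(n+2-a)$ before averaging the GE densities. The guarantees concern the exact expectations.

\section{Applications to common priors}\label{sec:app}

Table \ref{tab} applies Theorem \ref{thm:test}. For the Jeffreys prior, let $\mathcal I$ be the information matrix of one observation (Nadarajah, 2011; Li, Ye and Wang, 2023, Section 2). Expansion of its digamma terms shows that $\alpha^2\lambda^2\det\mathcal I$ is asymptotic to $\{\zeta(2)-1/2\}\alpha$ at $0$ and tends to $\zeta(2)$ at infinity. Thus $\pi_0$ has order $\alpha^{-1/2}$ at $0$ and $\alpha^{-1}$ at infinity.

\begin{table}[htbp]
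\centering
\caption{The integral test for priors $\pi_0(\alpha)/\lambda$, with $n\ge2$.}\label{tab}
\begin{tabular}{lccl}\toprule
$\pi_0(\alpha)$ & $I_0$ & $I_\infty$ & Bayes rule\\ \midrule
$1/\alpha$ (independence Jeffreys) & finite & finite & surely beaten\\
$1/\alpha^{a}$, $1<a<n$ & finite & $\infty$ & surely beaten\\
Jeffreys & finite & finite & surely beaten\\
$1/(1+\alpha)$ & $\infty$ & finite & surely beaten\\
gamma density, shape $<1$ & finite & $\infty$ & surely beaten\\
gamma density, shape $\ge1$ & $\infty$ & $\infty$ & admissible\\
$1/\{(2+\alpha)\ln(2+\alpha)\}$ & $\infty$ & $\infty$ & admissible\\ \bottomrule
\end{tabular}
\end{table}

The fifth row shows that a proper prior on the shape does not ensure admissibility. The last row gives an admissible rule from a prior that is improper in both parameters.

Theorem \ref{thm:example} makes no assumption on how the data arose. It applies, for instance, with $n=22$ to the 23 ball bearing lifetimes analyzed by Li, Ye and Wang (2023). It also gives a positive expected gain for independent observations from any continuous distribution on $(0,\infty)$.

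\section{Concluding remarks}\label{sec:con}

For $n\ge2$ and under \eqref{eq:proper}, every prior in \eqref{eq:family} yields a rule that can be surely beaten. The independence Jeffreys prior is the only one that cannot be beaten by a fixed margin, which supports its choice within that family. Under (R), admissibility is decided by the two integrals of Theorem \ref{thm:test}.

The guaranteed gains are small. Their order and constant are sharp in Theorem \ref{thm:margin}(i). We do not claim that the bound of order $n^{-3}$ in Theorem \ref{thm:example} is optimal, and we have not determined the best margin when $b<1$.

\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

We work with $y=\ln x$, which does not affect ratios of densities. With $t=e^y$, put
\[
 \Psi(t)=-\ln(1-e^{-t}),\qquad H(y)=\Psi(t),\qquad h(y)=-H'(y)=\frac t{e^t-1}.
\]
The density of $Y=\ln X$ is $f_\theta(y)=\alpha h(y+z)e^{-\alpha H(y+z)}$. Under $\theta$, the variables $E_i=\alpha H(Y_i+z)$ are independent standard exponentials. We use the elementary bounds
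\begin{equation}\label{eq:elem}
 H(y)\ge\max\{-y,\,e^{-t}\},\qquad h(y)\le\min\{1,\,1/t,\,(1+t)e^{-t}\},
\end{equation}
and the limits $H(y)+y\to0$ and $h(y)\to1$ as $y\to-\infty$. Let $m_k=\int\prod_{i\le k}f_\theta(y_i)\,\pi(d\theta)$, so that $p_\pi=m_N/m_n$. The positive constants $c$ and $C$ may depend on $n$ and the prior, and $\asymp$ denotes equality up to such constants. Three lemmas precede the proofs.

\begin{lemma}\label{lem:score}
The function $B(w)=\beta(e^w)$ satisfies
\begin{equation}\label{eq:B}
 \frac{\alpha}{1+2\alpha}\le B'(w)\le\min\{1,B(w)\},\qquad B(w)\le\alpha .
\end{equation}
Consequently $\beta\asymp\ln(1+\alpha)$. Moreover, $s(x;\theta)\le1$ for all $x$ and $\theta$.
\end{lemma}

\begin{proof}
With $u=e^{-w}$ we have $B=(e^u-1)\Psi(u)/u$, and
\[
 B'=1+B-e^u\Psi(u)=1-\Psi(u)\left\{e^u-\frac{e^u-1}u\right\}.
\]
The expression in braces is positive, and $e^{-u}\le\Psi(u)\le1/(e^u-1)$. These facts give the upper bounds in \eqref{eq:B}. They also give $B'\ge1/u-1/(e^u-1)\ge1/(2+u)$, because $e^u-1\ge u+u^2/2$. Integrating $B'\asymp\alpha/(1+\alpha)$ yields $\beta\asymp\ln(1+\alpha)$.

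Let $v=-\ln H(y+z)$. Since $\Psi$ is its own inverse, $\partial_zv=(h/H)(y+z)=B(v)$. Therefore
\begin{equation}\label{eq:logf}
 \ln f_\theta(y)=\ln B(v)+w-v-e^{w-v},
\end{equation}
and
\begin{equation}\label{eq:scores}
 \partial_w\ln f_\theta=1-e^{w-v},\qquad \partial_z\ln f_\theta=B'(v)-B(v)(1-e^{w-v}).
\end{equation}
Thus $s=(1-e^{w-v})\{B(w)-B(v)\}+B'(v)$. The first term is nonpositive because $B$ is increasing, and the second is at most $1$.
\end{proof}

Let $\mu=H^{-1}(1/\alpha)-z$ be the quantile of $Y$ of order $1/e$. In the coordinates $(\beta,\mu)$, a prior $\pi_0(\alpha)/\lambda$ becomes $\nu(\beta)\,d\beta\,d\mu$, where $\nu(\beta)=\alpha\pi_0(\alpha)/B'(w)$. By \eqref{eq:B}, condition (R) implies that $\nu$ is positive, continuous and regular at $0$, that $\int_0^1\beta^{n-1}\nu\,d\beta<\infty$, and that $\nu$ is regular or $O(1/\beta)$ at infinity. It also gives
\begin{equation}\label{eq:tests}
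 I_0=\infty\iff\int_0^1\frac{d\beta}{\beta\nu(\beta)}=\infty,\qquad
 I_\infty=\infty\iff\int_1^\infty\frac{d\beta}{\beta^2\nu(\beta)}=\infty .
\end{equation}

\begin{lemma}\label{lem:std}
Uniformly in $\theta$, the density $f_A$ of $A=\beta(Y-\mu)$ satisfies $f_A(x)\le Ce^{-|x|/2}$ for all $x$, and $f_A(x)\ge1/4$ for $|x|\le1/10$. Under (R), for $k\in\{n,N\}$ and a sample $y_1,\dots,y_k$ of range $r>0$,
\begin{equation}\label{eq:mupper}
 m_k\le C\int_0^\infty\beta^{k-1}e^{-\beta r/4}\nu(\beta)\,d\beta .
\end{equation}
If $\rho\ge1$ and all the $y_i$ are within distance $\rho$ of some point $y_0$, then
\begin{equation}\label{eq:mlower}
 m_k\ge c\,\rho^{-k}\nu(1/\rho).
\end{equation}
\end{lemma}

\begin{proof}
The function $H$ is convex, and $(\ln h)'=1-t/(1-e^{-t})$ is decreasing. Hence $f_A$ is log-concave, so $f_A\circ F_A^{-1}$ is concave on $(0,1)$, where $F_A$ is the distribution function of $A$. By \eqref{eq:logf}, $f_A(0)=F_A(0)=1/e$. Concavity now gives
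\[
 f_A\le1,\qquad f_A\ge F_A\ \text{ on }(-\infty,0],\qquad f_A\ge(1-F_A)/2\ \text{ on }[0,\infty).
\]
These inequalities imply $P(|A|\ge x)\le e^{-x/2}$ for $x\ge0$, and $f_A\ge1/4$ on $[-1/10,1/10]$. Between $0$ and $x$, log-concavity gives $f_A\ge\min\{f_A(0),f_A(x)\}\ge f_A(x)/e$. So $f_A(x)\le e\,P(|A|\ge|x|-1)$ for $|x|\ge1$, which proves the upper bound on $f_A$.

Applying that bound to the largest and smallest observations gives
\[
 \int\prod_{i\le k}f_\theta(y_i)\,d\mu\le C\beta^k(r+1/\beta)e^{-\beta r/2}\le C\beta^{k-1}e^{-\beta r/4},
\]
and \eqref{eq:mupper} follows. For \eqref{eq:mlower}, restrict the integral to $|\mu-y_0|\le\rho$ and $1/(40\rho)\le\beta\le1/(20\rho)$. There $f_\theta(y_i)\ge\beta/4$ and $\nu(\beta)\asymp\nu(1/\rho)$.
\end{proof}

\begin{lemma}\label{lem:finite}
(i) For the priors in Theorems \ref{thm:margin} and \ref{thm:test}, $m_n$ and $m_N$ are finite on nonconstant samples, and $R(\theta,p_\pi)<\infty$ for all $\theta$.

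(ii) Let $L=\prod_{i\le N}f_\theta(y_i)$ for a nonconstant sample. For every $K\ge0$,
\[
 \iint(1+\beta+\lambda)^K\Big(1+\sum_i|\nabla_{w,z}\ln f_\theta(y_i)|\Big)L\,dw\,dz<\infty .
\]
\end{lemma}

\begin{proof}
Let $S=\sum_{i\le k}H(y_i+z)$ and $0<l\le k$. By \eqref{eq:elem},
\begin{equation}\label{eq:kernel}
 S^{-l}\prod_{i\le k}h(y_i+z)\le
 \begin{cases}|\ln(\lambda x_{\min})|^{-l},&\lambda x_{\min}\le1/e,\\
 (1+\lambda x_{\max})^ke^{-\lambda(x_{\max}-x_{\min})},&\text{otherwise.}\end{cases}
\end{equation}

(i) For $\pi_{a,b}$, the marginal $m_k$ is the integral of the left side of \eqref{eq:kernel} against $\Gamma(l)\lambda^{-b}d\lambda$, with $l=k-a+1$. It is therefore bounded by a polynomial in $x_{\max}$, $1/x_{\min}$ and $1/(x_{\max}-x_{\min})$. Under (R), \eqref{eq:mupper} bounds $m_k$ by a polynomial in $1/r$. In both cases $\E_\theta(\ln m_n)^+<\infty$. Restricting the prior to a compact rectangle and applying Jensen's inequality gives $\E_\theta(\ln m_N)^-<\infty$. Hence the risk is finite.

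(ii) Put $G=\alpha S$, with $k=N$. For fixed $z$,
\[
 L\,dw=G^{N-1}e^{-G}\,dG\cdot S^{-N}\prod_ih(y_i+z).
\]
By \eqref{eq:kernel}, every polynomial in $(G,\lambda)$ is integrable against $L\,dw\,dz$. Since $\alpha\le Ge^{\lambda x_1}$, such a polynomial bounds $\beta$. The same is true of the scores \eqref{eq:scores}, because $e^{w-v}\le G$ and $B(v)=(h/H)(y_i+z)\le1+\lambda x_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:method}}]
The rule $q$ is a mixture of densities, by Lemma \ref{lem:score}. Bayes' formula gives
\[
 \frac{q(x_i\mid\bm x_{-i})}{p_\pi(x_i\mid\bm x_{-i})}=1+\phi_i,\qquad \phi_i=-\E[\epsilon(\theta)s(x_i;\theta)\mid\bm x],
\]
where the posterior uses all $N$ observations. Since $s\le1$, we have $\phi_i\ge-\bar\epsilon$, where $\bar\epsilon=\E[\epsilon\mid\bm x]\le1/2$.

By Lemma \ref{lem:finite}(ii), the functions $\beta JL$, $JL$, $\partial_w(\beta JL)$ and $\partial_z(JL)$ are integrable over the plane. The last two therefore integrate to zero, and
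\[
 \sum_i\phi_i=-\frac1{m_N}\iint J(\beta\,\partial_wL+\partial_zL)\,dw\,dz=\E[\delta\mid\bm x]=:\bar\delta\ge0 .
\]
The numbers $\phi_i+\bar\epsilon$ are nonnegative and sum to $\bar\delta+N\bar\epsilon$. Hence
\[
 \sum_i\phi_i^2\le\sum_i(\phi_i+\bar\epsilon)^2\le(\bar\delta+N\bar\epsilon)^2\le\E[(\delta+N\epsilon)^2\mid\bm x].
\]
The conclusion follows from $\ln(1+u)\ge u-u^2$, valid for $u\ge-1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:example}}]
Here $\varpi=1$. Take $\epsilon=\tau\gamma$, where $\gamma=\alpha/(1+\alpha)$ and $\tau=1/\{4(N+2)^2\}$. Then $\delta=\tau\gamma\{B'+(1-\gamma)B\}$, and \eqref{eq:B} gives $\tau\gamma^2/2\le\delta\le2\tau\gamma$. Thus
\[
 \delta-(\delta+N\epsilon)^2\ge\gamma^2\left\{\frac\tau2-(N+2)^2\tau^2\right\}=\frac{\gamma^2}{16(N+2)^2},
\]
and Proposition \ref{prop:method} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:margin}}]
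\emph{Step 1: the improvements.} Let $\ell=N/(N-a+1)$ and $q(x\mid\bm X)=\E[f(x;\ell\alpha,\lambda)\mid\bm X]$. Given $\bm x$ and $\lambda$, the posterior law of $\sum_iE_i=\alpha S$ is gamma with mean $N-a+1$. Bayes' formula and Jensen's inequality give
\[
 N\,\CV(q,p_{a,b};\bm x)=\sum_i\ln\E\left[\ell e^{-(\ell-1)E_i}\mid\bm x\right]
 \ge N\ln\ell-(a-1)=N\varphi\left(\frac{a-1}N\right).
\]

If $a=1$ and $b<1$, then $\varpi=e^{(1-b)z}$. Use Proposition \ref{prop:method} with the constant $\epsilon=(1-b)/\{2(N+2-b)^2\}$. Since $\delta=\epsilon(B'+1-b)$,
\[
 \delta-(\delta+N\epsilon)^2\ge\epsilon(1-b)-\epsilon^2(N+2-b)^2=\frac{(1-b)^2}{4(N+2-b)^2}.
\]
It remains to prove the last inequality in (i).

\emph{Step 2: the risk of $p_{a,1}$ as $\alpha\to0$.} This risk does not depend on $z$, so take $z=0$. Write $Y_i=H^{-1}(E_i/\alpha)$ with the exponentials $E_i$ fixed. Then $\alpha Y_i\to-E_i$. In the integral for $m_k$, $k\in\{n,N\}$, let the variable of integration $\theta'$ have shape $u\alpha$ and log rate $v/\alpha$. This gives
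\begin{equation}\label{eq:Z}
 Z_k:=\alpha^{a-k}m_k=\iint\prod_{i\le k}\frac{f_{\theta'}(Y_i)}\alpha\;u^{-a}\,du\,dv .
\end{equation}
For $v\ne E_i$, the $i$th factor tends to $ue^{-u(E_i-v)}1\{v<E_i\}$.

When $u\alpha\le1$, \eqref{eq:elem} bounds this factor by $ue^{-u|v+\alpha Y_i|}$. Almost surely $E_1\ne E_2$, so for small $\alpha$ the integrand on this region is at most $u^{k-a}e^{-c'u(1+|v|)}$, with a random $c'>0$. This bound is integrable because $k>a$. The region $u\alpha>1$ contributes $o(1)$, by the proof of \eqref{eq:mupper}, since the range of the sample has order $1/\alpha$. Therefore, almost surely,
\[
 Z_k\to Z_{k,a}:=\frac{\Gamma(k-a)}{k\,T_k^{\,k-a}},\qquad
 T_k=\sum_{i\le k}\Big(E_i-\min_{j\le k}E_j\Big)\sim\mathrm{Gamma}(k-1,1).
\]

For this prior, $\nu(\beta)\asymp\beta^{-a}$ near $0$ and $\nu$ is bounded at infinity. Put $A_i=\beta(Y_i-\mu)$. For $\alpha\le1$, \eqref{eq:mupper} and \eqref{eq:mlower} yield
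\[
 Z_n\le C\left(1+|A_1-A_2|^{-n}\right),\qquad Z_N\ge c\Big(1+\sum_i|A_i|\Big)^{-N}.
\]
By Lemma \ref{lem:std}, the positive part of $\ln(Z_n/Z_N)$ is uniformly integrable. Also $f_\theta(Y_N)\le\alpha e^{-E_N}$. With $\psi$ the digamma function, we obtain
\begin{equation}\label{eq:limsup}
\begin{split}
 \limsup_{\alpha\to0}R(\theta,p_{a,1})\le\Lambda(a)&:=\E\ln\frac{Z_{n,a}}{Z_{N,a}}-1\\
 &\phantom{:}=\psi(n)+\ln\frac{n+1}{n(n-a)}-\frac{a-1}{n-1}.
\end{split}
\end{equation}

\emph{Step 3: a lower bound for all rules.} Let $\Pi_j$ be the uniform distribution of $(w,z)$ on $[-2j,-j]\times[-e^{3j},e^{3j}]$, and let $p_j$ be its Bayes rule. Fix $(\xi,\eta)\in(1,2)\times(-1,1)$, and let $\theta_j$ have $w=-\xi j$ and $z=\eta e^{3j}$.

Translate the log rate so that $z=0$, and substitute as in \eqref{eq:Z}, with $a=1$. The support of $\Pi_j$ then lies in $\{u\alpha\le1\}$ and eventually contains each point $(u,v)$. The dominated convergence argument of Step 2 shows that
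\[
 \frac{p_j(Y_N\mid Y_1,\dots,Y_n)}{f_{\theta_j}(Y_N)}\to e^{E_N}\frac{Z_{N,1}}{Z_{n,1}}\quad\text{almost surely.}
\]
The ratios on the left have mean $1$, so the positive parts of their logarithms are uniformly integrable. Hence $\liminf_jR(\theta_j,p_j)\ge\Lambda(1)$.

Risks are nonnegative, so we may apply Fatou's lemma in $(\xi,\eta)$. Since $p_j$ minimizes the $\Pi_j$-average risk (Aitchison, 1975), every rule $q$ satisfies
\[
 \liminf_j\int R(\theta,q)\,d\Pi_j\ge\Lambda(1).
\]
Together with \eqref{eq:limsup}, this gives
\[
 \inf_\theta\{R(\theta,p_{a,1})-R(\theta,q)\}\le\Lambda(a)-\Lambda(1)=\varphi\left(\frac{a-1}{n-1}\right).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:test}}]
Propriety is part of Lemma \ref{lem:finite}, and (i) implies (ii) by \eqref{eq:exch}. Steps 1 and 2 show that (ii) implies (iii). Steps 3--5 show that (iii) implies (i).

\emph{Step 1: the case $I_\infty<\infty$.} The function $\varpi(w)=e^w\pi_0(e^w)$ cannot be $O(1/w)$, so it is regular at infinity. Put
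\[
 Q(w)=\int_w^\infty\frac{du}{B(u)^2\varpi(u)}<\infty,\qquad \chi=\frac1{B\varpi Q}.
\]
Restricting this integral to $[w,2w]$ for large $w$ shows that $\chi$ is bounded on $[0,\infty)$. Let $\eta(w)$ be smooth and nondecreasing, equal to $0$ for $w\le0$ and to $1$ for $w\ge1$. Take $\epsilon=\tau\eta\chi$ with a constant $\tau>0$. Then $\beta J=\tau\eta/Q$, and
\[
 \delta=\tau\eta\chi^2+\frac{\tau\eta'}{\varpi Q}.
\]
Thus $0\le\delta\le C\tau$ and $\epsilon^2\le\tau\delta$. For small $\tau$, the hypotheses of Proposition \ref{prop:method} hold and $(\delta+N\epsilon)^2\le\delta/2$. Since $\delta>0$ for $w\ge1$ and the posterior has full support, the resulting rule surely beats $p_\pi$.

\emph{Step 2: the case $I_0<\infty$.} We now use a vector field on the sample space. For $\bm y\in\mathbb R^N$, put
\[
 \rho=(1+|\bm y|^2)^{1/2},\quad Q=\int_\rho^\infty\frac{du}{u\,\nu(1/u)},\quad
 \chi=\frac1{\nu(1/\rho)\,Q},\quad V(\bm y)=\frac{\bm y}{\rho^NQ}.
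\]
By \eqref{eq:tests}, $Q$ is finite. Restricting its integral to $[\rho,2\rho]$ gives $\chi\le C$. Direct differentiation shows that
\[
 \partial_iV_i=\frac{1+(\chi-N)y_i^2/\rho^2}{\rho^NQ},\qquad
 \sum_i\partial_iV_i\ge\frac{\min\{N,\chi\}}{\rho^NQ}\ge\frac{c\chi}{\rho^NQ}.
\]
Let $\phi_i=\tau\,\partial_iV_i/m_N$ and $\sigma=1/(\rho^NQm_N)$. By \eqref{eq:mlower}, $0<\sigma\le C\chi$ on $\mathcal D$. Hence $|\phi_i|\le C\tau\sigma$ and $\sum_i\phi_i\ge c\tau\sigma^2$. For a small $\tau>0$ not depending on $\bm y$, we have $|\phi_i|\le1/2$ and
\begin{equation}\label{eq:step2}
 \sum_i\ln(1+\phi_i)\ge c\tau\sigma^2-C\tau^2\sigma^2>0 .
\end{equation}

Define $q=(m_N+\tau\,\partial_NV_N)/m_n$, which is positive. We have $|V_N|\le C\rho^{-n}\nu(1/\rho)$. This tends to $0$ as $|y_N|\to\infty$, because $\nu$ is regular at $0$ and $\int_0^1\beta^{n-1}\nu\,d\beta<\infty$. So $q$ integrates to $1$ in $y_N$. By symmetry, its $i$th leave-one-out ratio to $p_\pi$ is $1+\phi_i$. Thus \eqref{eq:step2} shows that $q$ surely beats $p_\pi$.

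\emph{Step 3: a form of Blyth's method.} Assume (iii), and suppose that a rule $q$ dominates $p_\pi$. Put $W=(q+p_\pi)/(2p_\pi)\ge1/2$. Strict concavity of the logarithm gives $D(\theta):=\E_\theta\ln W>0$ for all $\theta$.

For positive $u$ and $v$, let $\mathsf d(u,v)=u\ln(u/v)-u+v\ge0$. Consider a positive $\pi$-integrable function $g(\theta)$ and a positive statistic $\hat g$ of $Y_1,\dots,Y_n$ such that
\[
 \mathcal E(g,\hat g):=\int\E_\theta\,\mathsf d(g(\theta),\hat g)\,\pi(d\theta)<\infty .
\]
Since $\hat g\le2\,\mathsf d(g,\hat g)+2g$, the function $\hat g\,m_n$ is integrable. The inequality $\mathsf d(g,\hat gW)\ge0$ can be written as
\[
 g\ln W\le\mathsf d(g,\hat g)+\hat g\,(W-1).
\]
Integrate this over the data and the prior. The last term contributes zero, because $q$ and $p_\pi$ both integrate to $1$ in $y_N$. Hence $\int Dg\,d\pi\le\mathcal E(g,\hat g)$. By Fatou's lemma, we reach a contradiction once we find pairs with $g\to1$ pointwise and $\mathcal E(g,\hat g)\to0$.

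\emph{Step 4: two cutoffs.} Put
\[
 \omega_1(v)=\max\{1,e^v\nu(e^v)\},\qquad \omega_2(v)=\max\{1,\nu(e^{-v})\}.
\]
By \eqref{eq:tests}, neither $x\nu(x)$ nor $\nu(1/x)$ has a positive index of regular variation at infinity. So each $\omega_j(\ln x)$ is comparable to a slowly varying function there, and each $\omega_j$ equals $1$ near $-\infty$. Potter's bound (Bingham et al., 1987, Theorem 1.5.6) states that a slowly varying function $l$ satisfies $l(x')/l(x)\le2\max\{x'/x,x/x'\}^{1/4}$ for all large $x$ and $x'$. It gives
\begin{equation}\label{eq:potter}
 \omega_j(v')\le Ce^{|v-v'|/4}\,\omega_j(v)\qquad(v,v'\in\mathbb R).
\end{equation}
Moreover, $\int_0^\infty dv/\omega_j=\infty$. If $\omega_j$ equals $1$ at arbitrarily large points, this follows from \eqref{eq:potter}. Otherwise it follows from \eqref{eq:tests}.

For $M_j\ge1$, define
\[
 \kappa_j(v)=\frac{e^{-\operatorname{dist}(v,[0,M_j])}}{Q_j\,\omega_j(v)},\qquad U_j(v)=\int_v^\infty\kappa_j ,
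\]
with $Q_j$ chosen so that $\int_{\mathbb R}\kappa_j=1$. Then $\int\omega_j\kappa_j^2\le1/Q_j$, and $U_j(v)=O(e^{-v})$ for fixed $M_j$. As $M_j\to\infty$, we have $Q_j\to\infty$ and $U_j\to1$ pointwise.

Integrating $\kappa_j$ over $[v,v+1]$ and using \eqref{eq:potter} gives $\kappa_j\le CU_j$. So $\ln U_j$ is Lipschitz, uniformly in $M_j$. We also have $\mathsf d(u^2,v^2)\le C(u-v)^2\{1+|\ln(u/v)|\}$, as is seen by letting $u/v$ tend to $0$, $1$ and $\infty$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cross}
 \mathsf d\left(U_j(v)^2,U_j(v')^2\right)\le C\int\kappa_j(\xi)^2K_\xi(v,v')\,d\xi ,
\end{equation}
where $K_\xi(v,v')=|v-v'|(1+|v-v'|)$ if $\xi$ lies between $v$ and $v'$, and $K_\xi(v,v')=0$ otherwise.

Now set $g_j=U_j(v_j)^2$ and $\hat g_j=U_j(\hat v_j)^2$, where
\[
 v_1=\ln\beta,\quad \hat v_1=-\ln|Y_1-Y_2|,\quad v_2=\ln(1+|\mu|),\quad \hat v_2=\ln(1+|Y_1|).
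\]
The product $g=g_1g_2$ is $\pi$-integrable, by \eqref{eq:potter} and the decay of $U_j$.

\emph{Step 5: the cost of the cutoffs.} Write $Y_i=\mu+A_i/\beta$. Then $\hat v_1-v_1=-\ln|A_1-A_2|$, so Lemma \ref{lem:std} gives $P(|\hat v_1-v_1|>x)\le Ce^{-x}$. Therefore
\[
 \int\E K_\xi(v_1,\hat v_1)\,\nu(\beta)\,d\beta\le C\int e^{-|\xi-v|/2}\omega_1(v)\,dv\le C\omega_1(\xi).
\]
By \eqref{eq:cross},
\begin{equation}\label{eq:E1}
 \int\E\,\mathsf d(g_1,\hat g_1)\,\nu(\beta)\,d\beta\le C/Q_1 .
\end{equation}

For the second cutoff, only levels $\xi\ge0$ matter. Put $\rho=e^\xi$ and fix $x=A_1/\beta$, so that $Y_1=\mu+x$. If $|x|\le\rho/2$, then $K_\xi(v_2,\hat v_2)$ vanishes outside a set of $\mu$ of measure at most $4|x|$, and on that set $|v_2-\hat v_2|\le2|x|/\rho$. If $|x|>\rho/2$ and $K_\xi\ne0$, the smaller of $1+|\mu|$ and $1+|\mu+x|$ is some $l\le\rho$, and the larger is at most $3|x|$. In that case
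\[
 \int K_\xi\,d\mu\le4\int_0^\rho\{1+\ln(3|x|/l)\}^2\,dl .
\]
In both cases,
\[
 \int K_\xi(v_2,\hat v_2)\,d\mu\le C\rho\min\left\{(|x|/\rho)^2,\,(|x|/\rho)^{1/2}\right\}.
\]
Take expectations, integrate in $\beta$ and substitute $u=\beta\rho$. Since $\nu(u/\rho)\le\omega_2(\xi-\ln u)$, \eqref{eq:potter} gives
\[
 \int\E K_\xi(v_2,\hat v_2)\,d\pi\le C\int_0^\infty\nu(u/\rho)\min\{u^{-2},u^{-1/2}\}\,du\le C\omega_2(\xi).
\]
By \eqref{eq:cross},
\begin{equation}\label{eq:E2}
 \int\E\,\mathsf d(g_2,\hat g_2)\,d\pi\le C/Q_2 .
\end{equation}

Finally, let $\hat g=\hat g_1\hat g_2$. All four factors lie in $(0,1]$, and $(u-v)^2\le2\max\{u,v\}\,\mathsf d(u,v)$. Hence
\begin{align*}
 \mathsf d(g,\hat g)&=g_2\,\mathsf d(g_1,\hat g_1)+g_1\,\mathsf d(g_2,\hat g_2)+(g_1-\hat g_1)(g_2-\hat g_2)\\
 &\le(2g_2+\hat g_2)\,\mathsf d(g_1,\hat g_1)+2\,\mathsf d(g_2,\hat g_2).
\end{align*}
For fixed $(\beta,A_1,A_2)$, the term $\mathsf d(g_1,\hat g_1)$ does not depend on $\mu$, and $\int\hat g_2\,d\mu=\int g_2\,d\mu<\infty$. By \eqref{eq:E1} and \eqref{eq:E2},
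\[
 \mathcal E(g,\hat g)\le\frac C{Q_1}\int g_2\,d\mu+\frac C{Q_2}.
\]
Let $M_2\to\infty$, and let $M_1\to\infty$ fast enough that the first term tends to zero. Then $g\to1$ pointwise and $\mathcal E(g,\hat g)\to0$, which is the contradiction required in Step 3.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aitchison, J. (1975). Goodness of prediction fit. \emph{Biometrika} 62, 547--554.
\item Aslan, M. (2006). Asymptotically minimax Bayes predictive densities. \emph{Ann. Statist.} 34, 2921--2938.
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.
\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
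\item Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. \emph{Ann. Statist.} 36, 1156--1170.
\item Eaton, M. L. (1992). A statistical diptych: admissible inferences--recurrence of symmetric Markov chains. \emph{Ann. Statist.} 20, 1147--1179.
\item Eaton, M. L. and Freedman, D. A. (2004). Dutch book against some `objective' priors. \emph{Bernoulli} 10, 861--872.
\item Geisser, S. and Eddy, W. F. (1979). A predictive approach to model selection. \emph{J. Amer. Statist. Assoc.} 74, 153--160.
\item George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback--Leibler loss. \emph{Ann. Statist.} 34, 78--91.
\item Gupta, R. D. and Kundu, D. (1999). Generalized exponential distributions. \emph{Aust. N. Z. J. Stat.} 41, 173--188.
\item Hartigan, J. A. (1998). The maximum likelihood prior. \emph{Ann. Statist.} 26, 2083--2103.
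\item Kato, K. (2009). Improved prediction for a multivariate normal distribution with unknown mean and variance. \emph{Ann. Inst. Statist. Math.} 61, 531--542.
\item Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. \emph{Biometrika} 88, 859--864.
\item Komaki, F. (2004). Simultaneous prediction of independent Poisson observables. \emph{Ann. Statist.} 32, 1744--1769.
\item Komaki, F. (2006). Shrinkage priors for Bayesian prediction. \emph{Ann. Statist.} 34, 808--819.
\item Komaki, F. (2026). Bayesian prediction in gamma models: admissibility and infinitesimal prediction. arXiv:2606.18700.
\item Kundu, D. and Gupta, R. D. (2008). Generalized exponential distribution: Bayesian estimations. \emph{Comput. Statist. Data Anal.} 52, 1873--1883.
\item Li, A., Ye, K. and Wang, M. (2023). Objective Bayesian analysis for the generalized exponential distribution. arXiv:2309.13432.
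\item Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in gamma models. arXiv:2611.19374.
\item Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. \emph{IEEE Trans. Inform. Theory} 50, 2708--2726.
\item Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. \emph{Ann. Probab.} 11, 393--402.
\item Moala, F., Achcar, J. and Tomazella, V. (2012). Bayesian estimation of generalized exponential distribution under noninformative priors. \emph{AIP Conf. Proc.} 1490, 230--242.
\item Nadarajah, S. (2011). The exponentiated exponential distribution: a survey. \emph{AStA Adv. Stat. Anal.} 95, 219--251.
\item Raqab, M. and Madi, M. (2005). Bayesian inference for the generalized exponential distribution. \emph{J. Stat. Comput. Simul.} 75, 841--852.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
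\item Stone, M. (1976). Strong inconsistency from uniform priors. \emph{J. Amer. Statist. Assoc.} 71, 114--116.
\end{list}}

\end{document}
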